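# OPTIMAL COST OF SAMPLING SMOOTHING TRAJECTORIES UNDER WEIGHT MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moment conditions on importance weights are known to make particle filters converge at a fixed time. In this paper we show that they also determine the work needed to draw a whole trajectory of length $T$ within a small total variation distance $\varepsilon$ of the smoothing distribution. We consider models in which the predictive likelihoods are known up to a constant factor, the likelihood of future measurements varies with the present state by at most a constant factor, and the filter forgets its starting point in $\tau$ steps up to an error of order $\varepsilon\tau/T$. The last condition is void for $\tau=T$. If the weights have bounded conditional moments of order $p>1$, the least worst-case expected number of weight evaluations, over all algorithms, is of order
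$$T\big(\tau+(T/\varepsilon)^{1/(p-1)}\big),$$
with no logarithmic factors. A modified particle filter attains this cost. Its output has a bounded density with respect to the smoothing distribution, so unbounded test functions need only posterior moments. For bounded weights and $\tau=T$, the output is an exact draw.

**Index Terms**— Particle filter, unbounded importance weights, moment conditions, exact sampling, lower bounds

## 1. INTRODUCTION

Many problems in tracking, signal processing and time series analysis require a hidden state sequence to be inferred from noisy measurements [1]. They are described by a state space model
$$x_0\sim\pi_0,\qquad x_t\sim f(x_t\mid x_{t-1}),\qquad y_t\sim g(y_t\mid x_t).\tag{1}$$
We let the states lie in any standard Borel space and keep the measurements fixed. The Bayesian solution is the smoothing distribution $\Pi$, the law of $x_{0:T}$ given $y_{1:T}$. Its last marginal is the filtering distribution.

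A particle method explores $\Pi$ by drawing from importance distributions $q_t$ and evaluating the weights
$$w_t(x,x')=c_t\,\frac{g(y_t\mid x')\,f(x'\mid x)}{q_t(x'\mid x)},\tag{2}$$
where the $c_t>0$ are any known constants. As usual, $q_t$ must be positive where the numerator is. We write $\mathrm E[\,\cdot\mid x]$ for expectation over $x'\sim q_t(\cdot\mid x)$, and $(\nu,\phi)=\int\phi\,\mathrm d\nu$. Define
$$Q_t(x,\mathrm dx')=w_t(x,x')\,q_t(\mathrm dx'\mid x),\qquad Q_{s,t}=Q_{s+1}\cdots Q_t,$$
$$h_{s,t}=Q_{s,t}1,\qquad P_{s,t}(x,\cdot)=Q_{s,t}(x,\cdot)/h_{s,t}(x),$$
with $h_{t,t}=1$. Then $h_{s,t}(x)$ is proportional to $p(y_{s+1:t}\mid x_s=x)$, and $P_{s,t}(x,\cdot)$ is the filter started from $x$ at time $s$. Moreover,
$$\Pi(\mathrm dx_{0:T})\propto\pi_0(\mathrm dx_0)\prod_{t=1}^TQ_t(x_{t-1},\mathrm dx_t).\tag{3}$$
The total variation distance is $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

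Mbalawata and Särkkä [2] studied convergence under a seventh moment condition on unbounded weights, and asked what such conditions bring in practice. We give a quantitative answer for the task of drawing from $\Pi$. Under the scale, look-ahead and memory conditions of Section 4, a $p$th moment bound makes the optimal worst-case work per time step of order
$$\tau+(T/\varepsilon)^{1/(p-1)}.$$
The memory $\tau$ of the model and the tail of the weights thus contribute additively. Under exponential forgetting the second term dominates, and seven moments give a sixth root of the horizon. For exponentially forgetting models whose weight tails are comparable across times and states, we also prove a converse for each individual model: particle algorithms achieve the exponent $1/(p-1)$ if and only if the weights have a weak $p$th moment.

## 2. PARTICLE FILTERING

The standard filter with $n$ particles starts from $\mu_0=\pi_0$. At time $t$ it draws $n$ independent pairs, each consisting of a parent from $\mu_{t-1}$ and a child from $q_t$. It records their mean weight $\bar w_t$ and lets $\mu_t$ be the normalized weighted empirical measure of the children. A trajectory is obtained by drawing a particle from $\mu_T$ and tracing its ancestors.

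If the particles carry their ancestral paths, the conditional mean of $\bar w_t(\mu_t,\phi)$ is $(\mu_{t-1},Q_t\phi)$. Induction gives the well-known identity [3]
$$\mathrm E\Big[\phi(\text{output path})\prod_{t=1}^T\bar w_t\Big]=\int\phi\;\pi_0(\mathrm dx_0)\prod_{t=1}^TQ_t(x_{t-1},\mathrm dx_t).\tag{4}$$
The product on the left is zero if all weights vanish at some step.

Fixed-time convergence for unbounded test functions or weights is studied in [2, 4, 5]. For whole trajectories, the closest results assume bounded weights.

* With bounded look-ahead functions, $n$ of order $T/\varepsilon$ suffices for the standard filter [6, 7].
* Golowich et al. [8] reduce this to order $T\log(T/\varepsilon)$ by an outer rejection step, when the functions $h_{t,T}$ are known up to a constant factor; see also [9]. They show that the standard filter can require order $\sqrt T$ particles. For general filters without look-ahead they prove a lower bound of order $\log T/\log\log T$, and leave the gap open.
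* Lee, Doucet and Łatuszyński [10] combine Bernoulli factories with conditional particle filters. They obtain exact draws at a cost quadratic in $T$, given an artificial atom tuned to the normalizing constants.
* Under strong mixing, and when $f$ can be evaluated, the conditional backward sampling filter mixes in $O(\log T)$ sweeps [11].

For unbounded weights and a single step, the role of the weight tail and the cost $\varepsilon^{-1/(p-1)}$ are known [12–14].

Our upper bound allows unbounded weights and needs no knowledge of the cumulative normalizing constants. Our lower bound applies to every algorithm and is linear in $T$ per time step when $\tau=T$. It concerns total variation on large state spaces, whereas the general lower bound of [8] rules out a weaker coverage guarantee.

## 3. MODIFIED PARTICLE FILTER

The filter of [2, 4] repeats one time step when its mean weight falls below a threshold. We repeat a whole window of steps instead. By (4), the accepted path would be exact if a run were accepted with probability proportional to $\prod_t\bar w_t$. The difficulty is that this product has an unknown scale and no useful upper bound.

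We remove the unknown scale by dividing by the same product from a second, independent filter. When the ratio becomes large, we do not clip it. We continue the run in several copies and combine their outcomes with the following result.

**Linear Bernoulli factory** (Huber [15]). *For every $W>1$ there is a randomized procedure that reads independent Bernoulli$(s)$ variables, with $s$ unknown. If $Ws\le1/2$, it outputs a Bernoulli$(Ws)$ variable after reading at most $19W$ of them on average.*

The case $s=0$ shows that the procedure almost surely does not output 1 before it has read a 1.

We also borrow weight truncation [16], overlapping windows [17], and the splitting of heavy runs [18]. Bernoulli factories have been used with particle filters in [10, 19].

**The paired chain.** Fix a window $(a,b]$, an initial law $\nu$ at time $a$, a truncation level $K$ and a threshold $\gamma>0$. Run two independent standard filters from $\nu$, each with $n$ particles and the weights $\tilde w_t=\min(w_t,K)$. We call them the main and the reference filter, and mark the latter with primes. Each time step $t$ is divided into moves, and each move carries a factor.

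(a) One move draws all $n$ reference pairs. Its factor is $1\{\bar w'_t\ge\gamma\}/\bar w'_t$.

(b) Each of $n$ moves draws one main pair. With $S_i$ the sum of the first $i$ main weights, the $i$th factor is $(n+S_i)/(n+S_{i-1})$.

(c) One move normalizes the weights. Its factor is $S_n/(n+S_n)$.

The factors of step $t$ multiply to $1\{\bar w_t'\ge\gamma\}\,\bar w_t/\bar w'_t$. After step $b$, a last move with factor 1 selects a path from the main filter. This defines a Markov chain $Y_0,\dots,Y_J$ with factors $G_1,\dots,G_J$. After a zero factor, all later factors are set to zero.

Given a constant $\beta\ge1$, put $\lambda=38\beta^3$ and $D=4\lambda\beta^2$.

---

**Algorithm 1** TRIAL$(j,y)$

1. Set $Y_j=y$ and $W=1$. For $l=j+1,\dots,J$, simulate $Y_l$ and multiply $W$ by $G_l$. If $W=0$, report failure. If $W>\lambda$ and $l<J$, go to step 3.
2. Having reached $J$, return $Y_J$ with probability $W/D$, and otherwise report failure.
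3. Apply the Bernoulli factory with multiplier $W$ to the success indicators of independent calls of TRIAL$(l,Y_l)$. If it outputs 1, return the result of the first successful call. Otherwise report failure.

---

**Algorithm 2** Modified particle filter with lag $\tau$

1. Set $a=0$ and $\nu=\pi_0$.
2. Set $a'=\min(a+\tau,T)$ and $b=\min(a+2\tau,T)$. Call TRIAL$(0,Y_0)$ for the paired chain on $(a,b]$, started from $\nu$, until it succeeds.
3. Keep the states $x_a,\dots,x_{a'}$ of the selected path. If $a'=T$, stop. Otherwise set $a=a'$ and $\nu=\delta_{x_{a'}}$, and return to step 2.

---

The algorithm only draws from $\pi_0$ and $q_t$, and evaluates one weight per draw from $q_t$. It runs online with a delay of at most $2\tau$ steps.

## 4. CONVERGENCE RESULT

Let $\kappa\ge1$, $\delta\ge0$ and an integer $1\le\tau\le T$ be given.

**Assumption 4.1 (scale).** *For all $t$ and $x$, $\ \kappa^{-1}\le\mathrm E[w_t\mid x]\le\kappa$.*

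**Assumption 4.2 (look-ahead).** *For all $s<t\le T$ and $x,x'$, $\ h_{s,t}(x)\le\kappa\,h_{s,t}(x')$.*

**Assumption 4.3 (memory).** *Whenever $s+\tau<T$, $\ \|P_{s,s+\tau}(x,\cdot)-P_{s,s+\tau}(x',\cdot)\|\le\delta$ for all $x,x'$.*

The first assumption says that the constants $c_t$ in (2) normalize each step up to a bounded factor. The accumulated product of these factors may be exponentially large or small. The other two are of the type commonly used for long horizons [3, 20]. For $\tau=T$, Assumption 4.3 holds with $\delta=0$ in every model.

The weights enter the upper bound through
$$\Delta(K)=\sum_{t=1}^T\sup_x\mathrm E[(w_t-K)_+\mid x],\qquad V(K)=\max_{t\le T}\sup_x\mathrm E[\min(w_t,K)^2\mid x].$$

**Theorem 4.4.** *Suppose that Assumptions 4.1–4.3 hold, and put $k=2\kappa$. Let $K\ge1$ satisfy $\kappa^2\Delta(K)\le1/2$, and let*
$$n\ge K+26k^{10}\,\tau\,V(K).\tag{5}$$
*Run Algorithm 2 with $\gamma=1/(2k)$ and $\beta=10k^4$. Then:*

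*i. The algorithm terminates almost surely. For each $t$, the expected number of draws from $q_t$ is at most $Cn$, where $C$ depends only on $\kappa$.*

*ii. The law $\hat\Pi$ of its output satisfies*
$$\hat\Pi\le e^{\zeta}\,\Pi,\qquad \zeta=4\kappa^2\Delta(K)+\kappa\delta T/\tau.\tag{6}$$
*In particular $\|\hat\Pi-\Pi\|\le\zeta$, and $\hat\Pi=\Pi$ if $\zeta=0$.*

*iii. If $\zeta\le1$, then for every $\phi\in L^4(\Pi)$ and independent outputs $X^1,\dots,X^I$,*
$$\mathrm E\Big[\Big|\frac1I\sum_{i=1}^I\phi(X^i)-(\Pi,\phi)\Big|^4\Big]^{1/4}\le\big(4I^{-1/2}+2\zeta^{3/4}\big)\,\|\phi-(\Pi,\phi)\|_{L^4(\Pi)}.$$

To state optimality we allow any randomized algorithm. It knows the state space, $\pi_0$, the kernels $q_t$ and the constants of the model class. It learns about the weights by evaluating $w_t(x,x')$ at adaptively chosen arguments. For a class of models, let $N^*(\varepsilon)$ be the infimum of those $N$ for which some algorithm, on every model in the class, makes at most $NT$ evaluations in expectation and has $\|\hat\Pi-\Pi\|\le\varepsilon$. The notation $\asymp$ means that the ratio of the two sides lies between two positive constants.

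**Theorem 4.5.** *Let $\kappa\ge3$ and $1\le\tau\le T$.*

*i. Let $p>1$, $0<\varepsilon\le1/32$ and $0\le\delta\le\varepsilon\tau/(2\kappa T)$. For the class of models satisfying Assumptions 4.1–4.3 and $\mathrm E[w_t^p\mid x]\le\kappa^p$ for all $t,x$,*
$$N^*(\varepsilon)\asymp\tau+(T/\varepsilon)^{1/(p-1)}.$$
*The constants depend only on $\kappa$ and $p$.*

*ii. Let $6\le v\le K$. For the class of models satisfying Assumptions 4.1–4.3 with $\delta=0$, and with $w_t\le K$ and $\mathrm E[w_t^2\mid x]\le v$ for all $t,x$, exact sampling has cost*
$$N^*(0)\asymp K+\tau v.$$
*The constants depend only on $\kappa$.*

*In both cases Algorithm 2 attains the stated order.*

The lower bounds are proved with $q_t$ equal to the known dynamic model. They therefore also cover backward sampling and Markov chain moves.

The last theorem concerns a single model instead of a worst case. Call an algorithm a *particle algorithm* if every transition $(x_{t-1},x_t)$ in its output was produced by drawing $x_t$ from $q_t(\cdot\mid x_{t-1})$. It may know the model and choose the parents in any way. Standard filters and Algorithm 2 are examples. Let $N^\circ(T,\varepsilon)$ be the infimum of those $N$ for which a particle algorithm achieves $\|\hat\Pi-\Pi\|\le\varepsilon$ with at most $N$ expected draws at each time step.

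**Theorem 4.6.** *Consider a model defined for all $t\ge1$ that satisfies Assumptions 4.1 and 4.2 for every $T$. Suppose that there are $\theta\in(0,1)$ and a nonincreasing function $\Psi$ such that, for all $s<t$, $x,x'$ and $K>0$,*
$$\|P_{s,t}(x,\cdot)-P_{s,t}(x',\cdot)\|\le\kappa\theta^{t-s},\qquad \kappa^{-1}\Psi(K)\le\mathrm E[w_t1\{w_t>K\}\mid x]\le\Psi(K).\tag{7}$$
*Let $p>1$.*

*i. For each fixed $\varepsilon\in(0,1/16]$, we have $N^\circ(T,\varepsilon)=O(T^{1/(p-1)})$ as $T\to\infty$ if and only if $\Psi(K)=O(K^{1-p})$ as $K\to\infty$.*

*ii. If $\Psi(K)\asymp K^{1-p}$ for $K\ge1$, then $N^\circ(T,\varepsilon)\asymp(T/\varepsilon)^{1/(p-1)}$ uniformly in $T\ge1$ and $0<\varepsilon\le1/16$.*

### Proof of Theorem 4.4

We first show that Algorithm 1 is exact whenever the products of the factors have a uniform tail bound.

**Lemma 4.7.** *Suppose that $0\le G_j\le\beta$ and that, for all $j$, $y$ and $z>0$,*
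$$\mathrm P\Big(\max_{j\le l\le J}G_{j+1}\cdots G_l>z\ \Big|\ Y_j=y\Big)\le\beta^2/z^2.\tag{8}$$
*Then* TRIAL$(j,y)$ *returns a state in a set $A$ with probability*
$$D^{-1}\,\mathrm E\big[G_{j+1}\cdots G_J\,1\{Y_J\in A\}\mid Y_j=y\big].\tag{9}$$
*The expected total number of calls, including the first, is at most 2.*

*Proof.* We use backward induction on $j$. The case $j=J$ is immediate. Note that $W\le\lambda\beta\le D$ throughout, so step 2 is well defined.

Suppose that step 3 is entered at index $l>j$. Integrating (8) gives $\mathrm E[G_{l+1}\cdots G_J\mid Y_l]\le2\beta$. By the induction hypothesis, each recursive call succeeds with a probability $s\le2\beta/D$. Thus $Ws\le2\lambda\beta^2/D=1/2$, and the factory outputs 1 with probability $Ws$.

The factory sees only the success indicators. Given these, the result of the first successful call has the law of one call conditioned on success. Step 3 therefore returns a state in $A$ with probability
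$$\frac WD\,\mathrm E\big[G_{l+1}\cdots G_J1\{Y_J\in A\}\mid Y_l\big].$$
The same formula with $l=J$ describes step 2. The strong Markov property now gives (9).

By (8), step 3 is entered with probability at most $\beta^2/\lambda^2$. The expected number of direct recursive calls is therefore at most $19\lambda\beta\cdot\beta^2/\lambda^2=1/2$. By Wald's identity and the induction hypothesis, the expected total is at most $1+\frac12\cdot2=2$. ■

Next we control the truncation. Tildes refer to the model with weights $\tilde w_t$, and $\eta_t=\sup_x\mathrm E[(w_t-K)_+\mid x]$.

**Lemma 4.8.** *For $s<t$,*
$$\Big(1-\kappa^2\sum_{r=s+1}^t\eta_r\Big)h_{s,t}\le\tilde h_{s,t}\le h_{s,t}.\tag{10}$$
*In particular, the truncated model satisfies Assumptions 4.1 and 4.2 with $k$ in place of $\kappa$.*

*Proof.* We have $h_{r-1,t}=Q_rh_{r,t}\ge\kappa^{-1}\inf h_{r,t}\ge\kappa^{-2}\sup h_{r,t}$. Hence $(Q_r-\tilde Q_r)h_{r,t}\le\kappa^2\eta_rh_{r-1,t}$. Insert this into
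$$h_{s,t}-\tilde h_{s,t}=\sum_{r=s+1}^t\tilde Q_{s,r-1}(Q_r-\tilde Q_r)h_{r,t}$$
and use $\tilde Q_{s,r-1}\le Q_{s,r-1}$ to obtain (10). Since $\kappa^2\Delta(K)\le1/2$, it follows that $h_{s,t}/2\le\tilde h_{s,t}\le h_{s,t}$. ■

The next lemma is where the reference filter is needed. It makes the bound (8) hold from every state of the chain, with a known constant.

**Lemma 4.9.** *If $b-a\le2\tau$, the paired chain satisfies the hypotheses of Lemma 4.7, and $\mathrm E[G_1\cdots G_J]\ge1/8$.*

*Proof.* The factors in moves (a), (b) and (c) are at most $2k$, $1+K/n\le2$ and $1$, respectively. All are at most $\beta$.

Write $V=V(K)$ and $H_t=\tilde h_{t,b}$. For the main pairs at time $t$, with children $x_t^i$ and weights $\tilde w_t^i$, define
$$U^i=\frac{\tilde w_t^i\,H_t(x^i_t)}{(\mu_{t-1},H_{t-1})},\qquad \rho_t=\frac1n\sum_{i=1}^nU^i=\bar w_t\,\frac{(\mu_t,H_t)}{(\mu_{t-1},H_{t-1})}.\tag{11}$$
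Define $\rho_t'$ in the same way for the reference filter. Given the past up to time $t-1$, the variables $\rho_t$ and $\rho'_t$ are independent and have mean 1.

By Lemma 4.8, $(\mu_{t-1},H_{t-1})$ lies between $k^{-1}\inf H_t$ and $k\sup H_t$. Hence $k^{-2}\tilde w_t^i\le U^i\le k^2\tilde w_t^i$. The conditional variances of $\rho_t$ and $\rho_t'$ are therefore at most $\sigma=k^4V/n$. Also, $\bar w_t'\ge\gamma$ implies $\rho_t'\ge1/(2k^3)$.

For $z\ge1/(2k^3)$,
$$z^{-2}=1-2(z-1)+(z-1)^2\,\frac{2z+1}{z^2}\le1-2(z-1)+12k^6(z-1)^2.$$
The right side is nonnegative for every real $z$. Consequently $\xi_t=1\{\bar w'_t\ge\gamma\}\rho_t/\rho'_t$ satisfies, by (5),
$$\mathrm E[\xi_t^2\mid\text{past}]\le(1+\sigma)(1+12k^6\sigma)\le e^{13k^{10}V/n}\le e^{1/(2\tau)}.\tag{12}$$

*Starting between two time steps.* Start the chain at the end of step $s$, and let $M_t=\xi_{s+1}\cdots\xi_t$ with $M_s=1$. By (12), $M_t^2e^{-(t-s)/(2\tau)}$ is a nonnegative supermartingale. Since $t-s\le2\tau$, the maximal inequality gives
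$$\mathrm P\big(\max_tM_t>z\big)\le e/z^2.$$
By (11), the product of the factors up to the end of step $t$, if nonzero, equals
$$M_t\,\frac{(\mu_s,H_s)}{(\mu'_s,H_s)}\,\frac{(\mu'_t,H_t)}{(\mu_t,H_t)}\le k^2M_t.$$
Within step $t$, each partial product of that step's factors is at most $1\{\bar w_t'\ge\gamma\}(1+\bar w_t)/\bar w'_t$. Every partial product from $s$ that ends in step $t$ is thus at most
$$k^2(2kM_{t-1}+M_t)\le3k^3\max_rM_r.$$
So the maximum $Z$ of all partial products satisfies
$$\mathrm P(Z>z)\le9ek^6/z^2.\tag{13}$$

*Starting inside a time step.* Suppose that move (a) has been made and $i$ main pairs have been drawn. The partial products over the rest of this step are at most $B=1+(S_n-S_i)/n$. The conditional $L^2$ norm of $B$ is at most $1+k+\sqrt{V/n}\le2k$. The overall maximum is at most $BZ$, where $Z\ge1$ is the maximum from the end of the step. Conditioning on the end of the step and using (13), we get
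$$\mathrm P(BZ>z)\le36ek^8/z^2\le\beta^2/z^2.$$
This proves (8) in both cases.

*The mean.* Let $Z_0=(\nu,\tilde h_{a,b})$. By (4), both $\prod_t\bar w_t$ and $\prod_t\bar w'_t$ have mean $Z_0$. Independence gives
$$\mathrm E[G_1\cdots G_J]=Z_0\;\mathrm E\Big[\prod_t\frac{1\{\bar w'_t\ge\gamma\}}{\bar w'_t}\Big].$$
The conditional mean of $\bar w'_t$ is at least $2\gamma$. By Chebyshev's inequality, each step violates the threshold with conditional probability at most $V/(n\gamma^2)\le1/(8\tau)$. Some step therefore violates it with probability at most $1/4$. By Markov's inequality, $\prod_t\bar w_t'>2Z_0$ has probability at most $1/2$. The last expectation is thus at least $1/(8Z_0)$. ■

We now prove the three assertions.

*Part i.* By Lemmas 4.7 and 4.9, a window needs at most $8D$ trials on average. Each trial involves at most 2 calls on average, and each call makes at most $2n$ draws at any one time step. Each time step belongs to at most two windows. Wald's identity bounds the expected number of draws from $q_t$ by $64Dn$.

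*Part ii.* The reference filter is independent of the main filter, so it contributes only a constant to (9). By (4), the accepted path in a window has exactly the law
$$\frac{\nu(\mathrm dx_a)\prod_{t=a+1}^b\tilde Q_t(x_{t-1},\mathrm dx_t)}{(\nu,\tilde h_{a,b})}.$$
Put $d=\kappa^2\sum_{t=a+1}^b\eta_t\le1/2$. By (10) and $(1-d)^{-1}\le e^{2d}$, the law of the retained states is at most
$$e^{2d}\,\nu(\mathrm dx_a)\prod_{t=a+1}^{a'}Q_t(x_{t-1},\mathrm dx_t)\,\frac{h_{a',b}(x_{a'})}{(\nu,h_{a,b})}.\tag{14}$$
Under $\Pi$, the law of the same states, conditional on the earlier blocks, is (14) with $b$ replaced by $T$ and without $e^{2d}$.

To compare the two, let $\psi=h_{a',T}/h_{a',b}=P_{a',b}h_{b,T}$. If $b=T$, then $\psi=1$. Otherwise $b=a'+\tau<T$, and Assumptions 4.2 and 4.3 give
$$\sup\psi-\inf\psi\le\delta\sup h_{b,T}\le\kappa\delta\inf\psi.$$
The ratio $(\nu,h_{a,T})/(\nu,h_{a,b})$ is an average of $\psi$. Hence the density of (14) with respect to the correct law is
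$$e^{2d}\,\frac{(\nu,h_{a,T})}{(\nu,h_{a,b})\,\psi(x_{a'})}\le e^{2d}(1+\kappa\delta),$$
and the last factor is absent when $b=T$.

At most $T/\tau$ windows have $b<T$, and the numbers $d$ sum to at most $2\kappa^2\Delta(K)$. Multiplying over the windows proves (6). It follows that $\hat\Pi(A)-\Pi(A)\le1-e^{-\zeta}\le\zeta$ for every $A$.

*Part iii.* We may assume $(\Pi,\phi)=0$. The density $R=\mathrm d\hat\Pi/\mathrm d\Pi$ satisfies $R\le e$ and $(\Pi,|R-1|)\le2\zeta$. Since $|R-1|\le2$, we have $\|R-1\|_{L^{4/3}(\Pi)}\le2\zeta^{3/4}$. Hölder's inequality gives
$$|(\hat\Pi,\phi)|\le2\zeta^{3/4}\|\phi\|_{L^4(\Pi)}.$$
The fourth central moment of the sample mean is at most
$$3I^{-2}\big(\hat\Pi,|\phi-(\hat\Pi,\phi)|^4\big)\le48e\,I^{-2}(\Pi,\phi^4).$$
As $48e<4^4$, Minkowski's inequality finishes the proof. ■

### Proof of Theorem 4.5

*Upper bounds.* For part i, take $K=(8\kappa^{p+2}T/\varepsilon)^{1/(p-1)}$. Then
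$$\Delta(K)\le T\kappa^pK^{1-p}=\varepsilon/(8\kappa^2),$$
so $\zeta\le\varepsilon$. If $p\ge2$, then $V(K)\le\kappa^2$. If $p<2$, then $V(K)\le\kappa^pK^{2-p}\le K/T$. In both cases (5) allows $n=O(K+\tau)$. For part ii, $\Delta(K)=0$ and $V(K)\le v$, so the output is exact with $n=O(K+\tau v)$.

*Lower bounds.* Fix an algorithm with error at most $\varepsilon\le1/32$ and expected cost at most $NT$ on the class. We use two constructions. In both, $q_t=f$, the weight depends only on the new state, and Assumption 4.3 holds with $\delta=0$.

*The cost of memory.* Let $u=2$ in part i and $u=v/3$ in part ii. We show that
$$N\ge\tau u/16000.\tag{15}$$

Divide time into consecutive blocks of length $\tau$, of which the last may be incomplete. A state consists of a bit and a label in $\{1,\dots,L\}$. The label is drawn uniformly at every step. The bit is drawn uniformly at the first time of each block and is kept until the block ends. Every interval $(s,s+\tau]$ contains the start of a block, so $\delta=0$.

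The weights form a random table. Its entries $w_t(\text{bit},\text{label})$ are independent, take the values $0$ and $u$, and have mean $m_t(\text{bit})$. We consider the following laws for the table.

* Under $\mathrm P_0$, all means equal 1.
* Under $\mathrm P_{\mathcal B}$, where $\mathcal B$ is a complete block, $m_t(1)=1+1/\tau$ for $t\in\mathcal B$, and all other means equal 1.

As $L\to\infty$, the averages over the labels converge in probability to these means. In the limit, the conditional mean weights lie in $[1,2]$, and the ratios in Assumption 4.2 are at most $(1+1/\tau)^\tau<3$. The moment conditions also hold, because $w_t\le2$ in part i, while $w_t\le K$ and $\mathrm E[w_t^2\mid x]\le3u=v$ in part ii.

The $\Pi$-probability that the bit of block $\mathcal B$ is 0 converges to $1/2$ under $\mathrm P_0$. Under $\mathrm P_{\mathcal B}$ it converges to
$$\frac1{1+(1+1/\tau)^\tau}\le\frac13.$$
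Put $\eta=10^{-3}$. Fix $L$ so large that, under each of these laws, the table is *good* with probability at least $1-\eta$. Here good means that the model lies in the class and the relevant bit probabilities are within $\eta$ of their limits.

There are at least $T/(2\tau)$ complete blocks. Hence for one of them, the number $N_{\mathcal B}$ of evaluations in it satisfies $\mathrm E_0[N_{\mathcal B};\text{good}]\le2N\tau$. Put $\ell=\tau^2u/400$. Let $F$ be the event that the algorithm halts with $N_{\mathcal B}\le\ell$ and outputs bit 0 at the first time of $\mathcal B$. The accuracy guarantee and Markov's inequality give
$$\mathrm P_0(F)\ge\tfrac12-\varepsilon-2\eta-2N\tau/\ell,\qquad \mathrm P_{\mathcal B}(F)\le\tfrac13+\varepsilon+2\eta.$$

The event $F$ is determined by the internal randomness of the algorithm, the table outside $\mathcal B$, and at most $\ell$ adaptively chosen entries in $\mathcal B$. The Kullback–Leibler divergence of one such entry under $\mathrm P_{\mathcal B}$ from its law under $\mathrm P_0$ is at most its chi-square divergence, which is at most
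$$\frac{(\tau u)^{-2}}{u^{-1}(1-u^{-1})}\le\frac2{\tau^2u}.$$
The chain rule and Pinsker's inequality yield $\mathrm P_0(F)-\mathrm P_{\mathcal B}(F)\le\sqrt{\ell/(\tau^2u)}=1/20$. Therefore
$$2N\tau/\ell\ge\tfrac16-\tfrac1{16}-4\eta-\tfrac1{20}\ge\tfrac1{20},$$
which is (15).

*The cost of the tail.* This is a version for paths of the missing-mass argument of [12, 13]. Let the states be independent and uniform on $\{1,\dots,L\}$. Choose independent uniform points $z_1,\dots,z_T$. Let $w_t$ equal $\Lambda\ge1$ at $z_t$ and 1 elsewhere. If $L\ge\Lambda$, Assumptions 4.1–4.3 hold.

Let $F$ be the event that $x_t=z_t$ for some $t$. Then
$$\Pi(F)=1-(1-\alpha)^T,\qquad\alpha=\frac{\Lambda}{L-1+\Lambda}.$$

Let $N_t$ be the number of evaluations at time $t$, and count the output $x_t$ as one further try. Until $z_t$ is found, it is conditionally uniform on the untried points. Each of the first $L/2$ tries thus finds it with conditional probability at most $2/L$. Averaging over the points $z_t$,
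$$\mathrm P(x_t=z_t)\le\frac2L\,\mathrm E[N_t+1]+\mathrm P(N_t+1>L/2)\le\frac4L\,\mathrm E[N_t+1].$$
Summing over $t$ and using the accuracy guarantee,
$$\Pi(F)-\varepsilon\le4(N+1)T/L.\tag{16}$$

For part i, take $\Lambda=(T/(16\varepsilon))^{1/(p-1)}$ and $L=\lceil\Lambda^p\rceil$. The $p$th moment is at most 2. Also $\alpha\ge8\varepsilon/T$, so $\Pi(F)\ge1-e^{-8\varepsilon}\ge4\varepsilon$. Now (16) gives $N+1\ge3\Lambda/64$.

For part ii, take $\Lambda=K$ and $L=\lceil K^2T\rceil$. The second moment is at most 2. Also $K/(2L)\le\alpha\le1/T$, so $\Pi(F)\ge KT/(4L)$. Now (16) with $\varepsilon=0$ gives $N+1\ge K/16$.

By (15), $N+1\le8001N$. Combining the two constructions proves both lower bounds. ■

### Proof of Theorem 4.6

*Necessity.* Consider a particle algorithm with at most $N$ expected draws at each step. Necessarily $N\ge1$. Put $K=4\kappa^3N$ and $\alpha=\Psi(K)/\kappa^3$. We claim that
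$$\|\hat\Pi-\Pi\|\ge\tfrac18\min(1,\alpha T).\tag{17}$$
We may assume $\alpha>0$. Under $\Pi$, the conditional probability of $w_t>K$ given $x_{0:t-1}$ is
$$\frac{\mathrm E[w_t1\{w_t>K\}h_{t,T}\mid x_{t-1}]}{h_{t-1,T}(x_{t-1})}\ge\frac{\kappa^{-1}\Psi(K)\inf h_{t,T}}{\kappa\sup h_{t,T}}\ge\alpha.$$
In particular $\alpha\le1$. Let $T'=\min(T,\lfloor1/\alpha\rfloor)$, and let $F$ be the event that $w_t>K$ for some $t\le T'$. Then $\Pi(F)\ge1-(1-\alpha)^{T'}\ge\alpha T'/2$.

Whatever its parent, a draw has weight above $K$ with conditional probability at most $\Psi(K)/K$. Hence $\hat\Pi(F)\le T'N\Psi(K)/K=\alpha T'/4$. Since $\alpha T'\ge\min(\alpha T,1/2)$, this proves (17).

An error of at most $\varepsilon\le1/16$ therefore forces
$$\Psi(4\kappa^3N)\le8\kappa^3\varepsilon/T.$$
This gives the lower bound in part ii. Since $\Psi$ is nonincreasing, it also gives the "only if" assertion in part i.

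*Sufficiency.* Suppose that $\Psi(K)\le CK^{1-p}$ for $K\ge1$. Note that $\Psi\le\kappa^2$ by Assumption 4.1. Take $K=(C_1T/\varepsilon)^{1/(p-1)}$, with $C_1\ge1$ so large that $4\kappa^2\Delta(K)\le4\kappa^2T\Psi(K)\le\varepsilon/2$.

Take $\tau=\min(T,\lceil C_2\log(T/\varepsilon)\rceil)$. By (7), for large $C_2$, Assumption 4.3 holds with $\kappa\delta T/\tau\le\varepsilon/2$. The inequality $\min(w,K)^2\le\int_0^Kw1\{w>z\}\,\mathrm dz$ gives
$$V(K)\le\int_0^K\Psi(z)\,\mathrm dz=O\big(K^{\max(2-p,0)}(1+\log K)\big).$$
As $\tau=O(1+\log K)$ and $p>1$, we get $\tau V(K)=O(K)$. Theorem 4.4 now provides a particle algorithm with error at most $\varepsilon$ and $O(K)$ expected draws at each step. ■

## 5. ANALYTICAL EXAMPLE

In [2], the function $|x|^{-1/2}\exp(-|x|)$ illustrates how an integrable weight can be infinite at a point, and models producing such weights are left for future work. Theorem 4.6 determines the optimal cost for a family of such models.

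Fix $p>1$ and consider the scalar model
$$x_t=A(x_{t-1})+r_t,\qquad y_t=x_t+e_t.$$
Here $A$ is bounded and measurable, $r_t$ is standard Cauchy, and $e_t$ has a density proportional to $|u|^{-1/p}\exp(-|u|)$. Use the importance density $q_t(x'\mid x)=\frac14\exp(-|x'-y_t|/2)$. With $u=x'-y_t$ and a suitable known $c_t$, the weight is
$$w_t(x,x')=|u|^{-1/p}e^{-|u|/2}\,\frac{1+y_t^2}{1+(x'-A(x))^2}.$$

The inequality $1+(r+s)^2\le2(1+r^2)(1+s^2)$ shows that the last fraction and its reciprocal are both at most $2(1+(A(x)-u)^2)$. Hence $w_t\le C|u|^{-1/p}$ for all $u$, and $w_t\ge c|u|^{-1/p}$ for $|u|\le1$. The constants do not depend on $x$ or $y_t$. Integration gives Assumption 4.1 and
$$\mathrm E[w_t1\{w_t>K\}\mid x]\asymp\min(1,K^{1-p}).$$

The same inequality shows that the transition densities from any two states differ by at most the factor $\kappa_0=2(1+4\sup A^2)$. This gives Assumption 4.2. Furthermore, $P_{s,t}$ is the product of the Markov kernels $Q_r(x,\mathrm dx')h_{r,t}(x')/h_{r-1,t}(x)$ for $s<r\le t$. Any two rows of such a kernel differ by at most the factor $\kappa_0^2$. So (7) holds with $\theta=1-\kappa_0^{-2}$ and a sufficiently large $\kappa$.

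For every measurement sequence and $\varepsilon\le1/16$, we conclude that
$$N^\circ(T,\varepsilon)\asymp(T/\varepsilon)^{1/(p-1)}.$$
The singularity $|u|^{-1/2}$ of [2] thus costs order $T/\varepsilon$ draws per step. The singularity $|u|^{-1/7}$ costs order $(T/\varepsilon)^{1/6}$, even though its seventh moment diverges.

## 6. CONCLUSION

Under Assumptions 4.1–4.3, with a forgetting error of order at most $\varepsilon\tau/T$, we have found the optimal worst-case cost of drawing a smoothing trajectory when the weights have bounded $p$th moments. Per time step it is of order $\tau+(T/\varepsilon)^{1/(p-1)}$. A modified particle filter attains this order, and its accuracy extends to test functions that have only a fourth posterior moment. For bounded weights and $\delta=0$, which includes every model with $\tau=T$, the same filter samples exactly at the optimal order of cost.

The results have three limitations. The constants in Algorithm 2 were chosen for the proof and are too large for direct use. The assumptions are uniform in the state, which excludes typical linear Gaussian models. Finally, the optimality concerns drawing a trajectory, and we make no optimality claim for estimating a single expectation.
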